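# On the Insurability of Growing Blockchain Networks: A Large Deviations Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cyber-insurance for proof-of-work blockchains is priced on the premise that the risk of double spending vanishes as a payment ages. The premise is justified at fixed difficulty, but a provider changes its investment and the protocol retargets. In this paper, we determine the risk that this flexibility creates. We consider all live, stateless proof-of-work protocols, with arbitrary rules for retargeting and for choosing the ledger, and an attacker with $\rho<1$ times the honest computing power. First, suppose that during exponential surges of power a protocol keeps a bounded block rate and fails with probability at most $\eta$ at any given time. Then payments of any age can be reversed with probability arbitrarily close to $1-\eta$, even if the power stays at a sufficiently high constant level. Second, suppose that a protocol spends $m$ blocks on each $e$-fold growth of the cumulative work. Then its worst-case risk, over a period in which the work grows by a large constant factor, is at least $\exp(-(\frac12+o(1))\,m\ln^2\rho)$ as $m\to\infty$, however long the payee waits. With instantaneous propagation, a cap on the weight of a block attains this exponent against every attack. Two sharp thresholds follow for the logarithm of the work accumulated in $n$ block intervals. The threshold for finality is $\frac12\ln^2\rho\cdot n/\ln n$. For losses proportional to the work, the threshold for a finite proportional hazard premium with coefficient $\gamma$ is $\ln(1/\rho)\sqrt{n/\gamma}$.

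## 1 Introduction

Proof-of-work (PoW) blockchains let anonymous nodes keep a common ledger, but they never make a payment certain. An attacker can mine a conflicting history in private and publish it after the payment has been accepted. The usual remedy is to wait. If the difficulty is fixed and the honest nodes hold most of the computing power, the probability of this double-spending attack decays exponentially [2]–[4]. Feng et al. [1] proposed to transfer the remaining risk to a cyber-insurer. In their market, a blockchain provider buys computing power from a cloud, and the insurer sets its premium by the proportional hazard (PH) transform [5].

In that market the provider's investment is a decision variable, while the block interval is a constant. The two are reconciled by difficulty adjustment, which [1] sets aside by fixing the total power during the insured period. However, Bahack [6] showed that Bitcoin's difficulty adjustment lets any minority attacker eventually overturn a block of any depth. The insurer therefore faces two questions. Is this weakness peculiar to Bitcoin, or is it shared by every protocol that lets the provider grow? And how fast may the provider grow before the risk can no longer be priced?

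In this paper, we answer both questions for *stateless* protocols, whose nodes act only on the clock, the pending transactions and the set of published blocks. We require them to be *live*, that is, to record a payment when there is no attack. Let the attacker have $\rho<1$ times the honest power, and put
$$I=\tfrac12\ln^2\rho .$$
Our contributions are the following.

1. We show that the weakness is unavoidable. Suppose that a protocol keeps a bounded block rate during exponential surges of power, and fails there with probability at most $\eta$ at any given time. Then it loses payments of any age with probability nearly $1-\eta$ at any sufficiently high *constant* power (Theorem 1).
2. We find the exact exponent of the risk. If a protocol follows growth with $m$ blocks per $e$-fold increase of the cumulative work, its worst-case risk is at least $e^{-(I+o(1))m}$ as $m\to\infty$, whatever the waiting time (Theorem 2). With instantaneous propagation, capping the weight of each block attains this exponent for every attack and every investment path (Theorem 3).
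3. In the same model, we derive sharp limits on growth. Let $W$ be the work accumulated in $n$ block intervals. Finality becomes impossible at $\ln W\sim In/\ln n$. For losses proportional to $W$, the PH premium with coefficient $\gamma$ becomes infinite at $\ln W\sim\sqrt{2In/\gamma}$ (Corollaries 1 and 2).

These results have a common cause. Under fast growth, most of the work ever done is certified by the last $O(m)$ blocks. The whole history then rests on a sample whose size does not increase with the age of the payment.

Section 2 reviews related work, and Section 3 describes the model. Section 4 presents the results, and Section 5 evaluates the exponents numerically. Section 6 concludes. The two longer proofs are in the appendices.

## 2 Related Works

The double-spending race at fixed difficulty was analyzed in [2]–[4]. Later work allowed arbitrary attacks and network delay, and obtained the exact security threshold [7] and close bounds on the trade-off between latency and security [8], [9]. In all of these models the risk tends to zero with the waiting time.

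The closest work is that of Bahack [6]. His attacker falsifies timestamps to raise the difficulty of a private chain, and so obtains a new chance at each of a geometric sequence of scales. We borrow this idea. His analysis concerns the heaviest-chain rule, so it does not exclude another rule that would reject such a chain. On the positive side, Garay, Kiayias and Leonardos [10] proved Bitcoin secure for executions of bounded length, when epochs are long and the power varies slowly. Wang et al. [11] extended this to parallel chains. These are sufficient conditions for particular designs.

Our lower bounds compare two situations that a newly joined node cannot distinguish, as Pass and Shi [12] did to show that an honest majority is necessary. Baig and Pietrzak [13] used two resource profiles, each of which can be forged from the other, to rule out every chain selection rule for proofs of space. Theorem 1 has the same two-profile structure. Their forgery is deterministic and relies on reusing space. Work cannot be reused, so our forgery needs luck, and the main task is to compute how much.

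Our upper bound uses the familiar fact that a fork must be matched by adversarial blocks at every height [8], [10]. It also uses a union bound over geometric scales, as in iterated logarithm inequalities [14]. To the best of our knowledge, the impossibility for arbitrary PoW ledger rules, the exponent $I$ and the two thresholds are new.

## 3 System Description and Problem Formulation

### 3.1 Preliminaries

#### 3.1.1 Successful Attack Probability

Let $\bar h=1/(1+\rho)$ be the provider's share of the computing power, and let $T_0$ be the block interval. At fixed difficulty, the attack probability used in [1] for a period $T$ is an incomplete Beta function. By [4], it equals
$$e^{-(E+o(1))T/T_0},\qquad E=-\bar h\ln\big(4\bar h(1-\bar h)\big).\tag{1}$$
We use (1) only for comparison.

#### 3.1.2 Premium Determination

The PH premium of a loss $Z\ge0$, with coefficient $\gamma\ge1$, is [5]
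$$\int_0^\infty \Pr[Z>u]^{1/\gamma}\,du .\tag{2}$$
For $\gamma=1$ it is the expected loss. A fixed indemnity $v$ that is paid with probability $p$ has premium $vp^{1/\gamma}$.

### 3.2 System Model

#### 3.2.1 Computing Power

A *profile* is a positive, locally bounded, piecewise continuous function $h(t)$, $t\ge0$, with infinite integral. It gives the honest computing power. The *cumulative work* is
$$W(t)=w_0+\int_0^t h(s)\,ds,$$
where $w_0>0$ is a nominal weight of the genesis block. We write $t(w)$ for the time at which $W=w$.

A *template* consists of a payload and a difficulty $D\ge1$. Work spent on a template produces blocks at Poisson rate $1/D$ per unit of work. A block is its template together with an independent uniform label, which represents its hash. Payloads may contain transactions, claimed timestamps and pointers to existing blocks.

#### 3.2.2 Protocols

A stateless protocol consists of two rules.

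- The *mining rule* gives the distribution of templates on which the honest power is spent. It depends on the time, the pending transactions and the set of published blocks.
- The *ledger rule* maps the time $t$ and a set $\mathcal B$ of blocks to a conflict-free set $L(t,\mathcal B)$ of transactions. We write $L_t$ for its value on the blocks published by time $t$.

Neither rule is told the profile, the arrival times of the blocks, or who mined them. Thus every node is in the position of a newcomer. Heaviest-chain, heaviest-subtree, parallel-chain and block-graph rules are all allowed, with any retargeting. Trusted checkpoints, stake and proofs of elapsed time are outside the model.

As in the attack model of [1], honest blocks are published instantly. This only strengthens the lower bounds, but it is a restriction of the upper bound.

#### 3.2.3 Attacks

The attacker has power at most $\rho h(t)$ at time $t$. It knows the profile and observes the execution. It chooses its templates adaptively and publishes its blocks whenever it wishes.

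There are two conflicting transactions $x_0$ and $x_1$. One of them, the *payment*, is submitted to the honest nodes at time $0$. An execution is *attack-free* if the attacker publishes nothing. In such an execution, $N(s,t]$ denotes the number of honest blocks mined in $(s,t]$. A protocol is *live* if, for each profile and either payment, the attack-free probability that the payment is in $L_t$ tends to $1$ as $t\to\infty$.

### 3.3 Problem Formulation

A *claim in $[w,w']$* occurs if there are times $t(w)\le s<t\le t(w')$ such that the payment is in $L_s$ but not in $L_t$. Thus $w$ marks the end of the waiting period and $w'\le\infty$ the end of the cover. The *risk* $R(w,w')$ is the supremum of the probability of a claim over profiles, attacks and the two payments. A protocol has *finality* if $R(w,\infty)\to0$ as $w\to\infty$.

The loss in [1] is proportional to the number of overturned blocks, and hence to the work invested in them. Accordingly, we define the loss under unlimited cover as
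$$Z=\sup\{W(s):\text{the payment is in }L_s\text{ but not in }L_t\text{ for some }t>s\},$$
with $Z=0$ if the set is empty. Let $\Lambda(\gamma)$ be the supremum of (2) over profiles, attacks and payments.

We describe growth by a *trend*. This is a nondecreasing function $m$ on $[w_0,\infty)$ such that, for a constant $A\ge1$,
$$m(u)\ge A,\qquad m(u')-m(u)\le A\ln(u'/u)\quad(u'\ge u).\tag{3}$$
By (3), the function $c(u)=u/m(u)$ is nondecreasing. A profile is *on trend* during an interval if $h=c(W)/T_0$ there, or equivalently
$$dt/T_0=m(W)\,d\ln W.\tag{4}$$
So the work grows by a factor $e$ in about $m(W)$ block intervals. A constant $m$ describes exponential growth, and a larger $m$ describes slower growth.

**Assumption 1** (the protocol sustains the trend). *There is a constant $\kappa\ge1$ with the following property. Let $s<t$ and $W(t)\le eW(s)$, and let the profile be on trend from the time at which $W=e^{-\kappa}W(s)$ until $t$. Then, with $m=m(W(s))$, the attack-free execution with either payment satisfies*
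$$\Pr\big[N(s,t]>(t-s)/T_0+\kappa m^{2/3}\big]\le\kappa m^{-1/3}.$$

In words, once the retargeting has had time to settle, blocks do not arrive much faster than intended. The allowance $m^{2/3}$ is well above the Poisson fluctuation $\sqrt m$.

## 4 Risk and Insurability Analysis

### 4.1 Risk at Constant Computing Power

Both lower bounds rest on the following lemma. Put $k(f)=f-1-\ln f\ge0$.

**Lemma 1.** *Fix a payment, a profile $h$ and a time $t$. Let $P_h$ be the law of the attack-free execution on $[0,t]$.*

*(a) The attacker can privately produce a sample from $P_h$, independent of the public execution, with work $\int_0^th$.*

*(b) Let $f$ be a deterministic piecewise continuous function, bounded away from $0$ and $\infty$. Let $\Gamma$ be the compensator of $N$ under $P_h$. Then $P_h$ and $P_{fh}$ are equivalent, and*
$$\ln\frac{dP_h}{dP_{fh}}=\int(f-1)\,d\Gamma-\int\ln f\,dN=\int k(f)\,dN-\int(f-1)\,d(N-\Gamma).\tag{5}$$

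*Proof.* For (a), the attacker runs the mining rule on its private blocks with a virtual clock $s$. It advances that clock by $ds$ whenever it spends work $h(s)\,ds$.

For (b), note that the mining rule does not depend on the profile. Replacing $h$ by $fh$ therefore multiplies the intensity of every template by $f$. The total intensity is bounded because $D\ge1$. When the intensity of a marked point process is multiplied by $f$, the likelihood ratio is $\prod_i f(t_i)\exp(-\int(f-1)\,d\Gamma)$, where the $t_i$ are the arrival times [15, Ch. VIII]. Its reciprocal gives (5). ∎

Fix $g>0$ and $\underline h>0$. A *surge* at time $\tau$ is the profile $h^\tau(t)=\underline h\max\{1,e^{g(t-\tau)}\}$. The first theorem does not need Assumption 1.

**Theorem 1.** *Consider a live protocol. Suppose that there are $\mu<\infty$ and $\eta<1$ such that, for all large $\tau$ and all $t\ge\tau$, the following hold under $h^\tau$ with payment $x_1$:*

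*(i) the attack-free execution has $\mathbb E\,N(t,t+1/g]\le\mu$;*

*(ii) every attack that publishes only at time $t$ leaves $x_1\in L_t$ with probability at least $1-\eta$.*

*Then, for every constant profile $h_c\ge4\underline h/\rho$, every $w\ge w_0$ and every $\delta>0$, some attack on the payment $x_0$ causes a claim in $[w,\infty]$ with probability at least $1-\eta-\delta$.*

*Proof.* We may assume $\delta<1$. Put $\varepsilon=\rho^2/8$ and $\ell=\ln(1/\varepsilon)/g$. Take $\tau_1$ large. Given $\tau_j$, let $t_j>\tau_j$ solve
$$\rho\int_0^{t_j}h^{\tau_j}=h_ct_j,\tag{6}$$
and put $\tau_{j+1}=2t_j$. A solution exists because the left side is the smaller one at $\tau_j$ and then grows exponentially. Moreover, $t_j-\tau_j\to\infty$ as $\tau_j\to\infty$, so we may assume $t_j-\ell\ge\tau_j$.

In round $j$, the attacker simulates an execution $Y_j$ on $[0,t_j]$ with payment $x_1$. Its profile is $h^{\tau_j}$, multiplied by $\varepsilon$ on $(t_j-\ell,t_j]$. Since $h^\tau(s-\ell)\le\underline h+\varepsilon h^\tau(s)$, the simulation costs at most
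$$\underline h\,t_j+2\varepsilon h_ct_j/\rho\le\rho h_ct_j/2 .$$
It can therefore be carried out during $(t_j/2,t_j]$, and these intervals are disjoint.

Let $Q_j$ be the attack-free law under $h^{\tau_j}$ with payment $x_1$. Let $F_j$ be its density with respect to the law of $Y_j$, and put $N_j=N(t_j-\ell,t_j]$. By (5), $F_j\le\varepsilon^{-N_j}$. Put $\nu=2\mu\lceil g\ell\rceil/\delta$ and $p=\varepsilon^\nu$. By (i) and Markov's inequality,
$$Q_j[pF_j>1]\le Q_j[N_j>\nu]\le\delta/2.\tag{7}$$

At time $t_j$, the attacker publishes $Y_j$ with probability $\min\{1,pF_j\}$, and stops if it does so. By (7), each round leads to publication with probability between $(1-\delta/2)p$ and $p$. The rounds are independent of each other and of the public attack-free execution $X$. Hence the attacker publishes almost surely. Given publication in round $j$, the law of $Y_j$ is at least $Q_j$ on the set $\{pF_j\le1\}$.

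Now let $Y$ have law $Q_j$, independently of $X$, and stop $X$ at $t_j$. By (6) and Lemma 1(a), the same pair arises when $Y$ is the honest execution under the surge and an attacker simulates $X$ and publishes it at $t_j$. By (ii), the ledger $L(t_j,X\cup Y)$ contains $x_1$, and so excludes $x_0$, with probability at least $1-\eta$.

Consequently, our attacker's publication excludes $x_0$ with probability at least $1-\eta-\delta/2$. If $\tau_1$ is large, then $\tau_1\ge t(w)$, and liveness gives $x_0\in L_{\tau_1}$ with probability at least $1-\delta/2$. The two events together give a claim. ∎

The provider therefore bears the risk of being able to grow even if it never grows.

### 4.2 The Exact Risk Exponent

We now quantify the risk. For $J>0$, define
$$S_J(w,w')=\int_w^{w'}e^{-Jm(u)}\,\frac{du}{u}.$$
The constant $I$ enters both bounds through the next lemma.

**Lemma 2.** *For $0<r<1$ and $0\le\sigma\le1$, let*
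$$f(\sigma)=\frac1{1-(1-r)\sigma},\qquad \tilde f(\sigma)=\frac1{1+(1/r-1)\sigma}.$$
*Then $\int_0^1\tilde f=r\int_0^1f$, and*
$$\int_0^1\big(k(f)+k(\tilde f)\big)\frac{d\sigma}\sigma=-\int_0^1\ln(f\tilde f)\,\frac{d\sigma}\sigma=\tfrac12\ln^2r .$$

*Proof.* Direct integration gives $\int_0^1 f=\ln(1/r)/(1-r)$ and $\int_0^1\tilde f=r\ln(1/r)/(1-r)$. Since $(f-1)/\sigma=(1-r)f$ and $(\tilde f-1)/\sigma=-(1/r-1)\tilde f$, the linear terms of $k$ cancel on integration. What remains is
$$\int_0^{1/r-1}\frac{\ln(1+v)}v\,dv+\int_0^{1-r}\frac{\ln(1-v)}v\,dv .$$
This vanishes at $r=1$, and its derivative in $r$ is $\frac{\ln r}{r(1-r)}-\frac{\ln r}{1-r}=\frac{\ln r}r$. ∎

**Theorem 2.** *For $0<\delta<1/2$, there are $K$ and $m_0$, depending only on $\rho,\delta,A,\kappa$, with the following property. For every live protocol that satisfies Assumption 1, all sufficiently large $w$ with $m(w)\ge m_0$, and all $w'\in[Kw,\infty]$,*
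$$R(w,w')\ge\big(\tfrac12-\delta\big)\big(1-e^{-S_{I+\delta}(w,w')}\big).$$

*Proof.* See Appendix A. ∎

The attack waits until the honest nodes have been unlucky and its own simulation has been lucky. Both histories then look as if they came from the same profile, and no ledger rule can tell which one is genuine.

The matching protocol is the *capped heaviest chain*, for which we take $w_0\ge m(w_0)$. It has three rules.

- The genesis block has weight $w_0$. A block of difficulty $D$ whose parent has weight $y$ has weight $y+D$.
- The block is valid if its parent is valid, its chain is conflict-free, and $1\le D\le c(y)=y/m(y)$.
- The ledger is that of a heaviest published valid chain. Honest nodes extend such a chain, and add the payment unless the chain already contains it or conflicts with it.

**Theorem 3.** *For $0<\delta<I$, there is $m_0$, depending only on $\rho,\delta,A$, with the following property. With instantaneous propagation, the capped heaviest chain satisfies*
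$$R(w,w')\le S_{I-\delta}(w,w')$$
*for all sufficiently large $w$ with $m(w)\ge m_0$ and all $w'\in[2w,\infty]$. This holds however the honest nodes choose among the valid difficulties. If they always choose $D=c(y)$, the protocol is live and satisfies Assumption 1 with $\kappa$ depending only on $A$.*

*Proof.* See Appendix B. ∎

The risk bound thus applies to any conventional retargeting rule whose output is truncated at the cap. It needs neither reliable timestamps nor slowly varying power.

For constant $m$ and a fixed, sufficiently large ratio $w'/w$, the two theorems place the best attainable risk between $e^{-(I+2\delta)m}$ and $e^{-(I-2\delta)m}$ once $m$ and $w$ are large. Neither bound improves with the waiting period $w$. By (2), the best premium for a fixed indemnity has exponent $Im/\gamma$.

### 4.3 Thresholds for Finality and Insurability

In both corollaries, $n=t/T_0$, and the growth of $W$ along the trend is obtained by integrating (4).

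**Corollary 1.** *Let $m(u)\sim\beta\ln\ln u$ with $\beta>0$, so that $\ln W\sim n/(\beta\ln n)$ on trend.*

*(a) If $\beta>1/I$, then with instantaneous propagation the capped heaviest chain with $D=c(y)$ sustains the trend and has finality.*

*(b) If $\beta<1/I$, then every live protocol that sustains the trend has $R(w,\infty)\ge1/2$ for all $w$.*

*Proof.* Here $e^{-Jm(u)}=(\ln u)^{-J\beta+o(1)}$. Hence $S_J(w,\infty)$ tends to $0$ if $J\beta>1$ and is infinite if $J\beta<1$. Part (a) follows from Theorem 3 with a small $\delta$. In case (b), Theorem 2 gives $R(w,\infty)\ge1/2-\delta$ for every small $\delta$ and all large $w$. Since $R(w,\infty)$ is nonincreasing in $w$, the claim follows. ∎

**Corollary 2.** *Let $m(u)\sim\beta\ln u$ with $\beta>0$, so that $\ln W\sim\sqrt{2n/\beta}$ on trend. Let the loss be $Z$, as in Section 3.3.*

*(a) If $\beta>\gamma/I$, then with instantaneous propagation the capped heaviest chain with $D=c(y)$ sustains the trend and has $\Lambda(\gamma)<\infty$.*

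*(b) If $\beta<\gamma/I$, then every live protocol that sustains the trend has $\Lambda(\gamma)=\infty$.*

*Proof.* If $Z>u$, there is a claim in $[u,\infty]$. If there is such a claim, then $Z\ge u$. Therefore
$$\sup_{u\ge w_0} u\,R(u,\infty)^{1/\gamma}\le\Lambda(\gamma)\le w_0+\int_{w_0}^\infty R(u,\infty)^{1/\gamma}\,du .$$
Here $S_J(u,\infty)=u^{-J\beta+o(1)}$. In case (a), Theorem 3 makes the right side finite. In case (b), Theorem 2 makes the left side infinite. ∎

Insurability is thus much more demanding than finality. For $0<\beta<\gamma/I$, the capped chain of Corollary 2 has a risk that tends to zero, and yet unlimited cover has no finite price.

## 5 Performance Evaluation

Table 1 compares the fixed-difficulty exponent $E$ of (1) with $I$. The entries evaluate leading exponents only. They omit lower-order terms and are not guarantees for a particular finite $m$.

**Table 1.** Risk exponents.

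| $\bar h$ | $E$ | $I$ | $I/E$ | $m$ with $e^{-Im}\approx10^{-9}$ |
|---|---|---|---|---|
| 0.55 | 0.0055 | 0.0201 | 3.6 | 1029 |
| 0.60 | 0.0245 | 0.0822 | 3.4 | 252 |
| 0.70 | 0.1220 | 0.3590 | 2.9 | 58 |
| 0.80 | 0.3570 | 0.9609 | 2.7 | 22 |
| 0.90 | 0.9195 | 2.4139 | 2.6 | 9 |

### 5.1 The impact of the waiting period

The exponent $ET/T_0$ in (1) reaches $Im$ after $(I/E)m$ block intervals, which is roughly $3m$ throughout the table. For longer waits, (1) understates the worst-case risk of any cover that lasts while the work grows by a large constant factor.

### 5.2 The impact of the growth rate

Let $T_0$ be ten minutes and $\bar h=0.6$. A network that only has to follow one doubling per year can use $m\approx76{,}000$. Then $Im$ exceeds $6000$, and the effect has no practical significance.

A service chain that must follow a daily doubling of rented cloud power has $m\approx208$ and $Im\approx17$. For a wait of thirty days, (1) would instead suggest an exponent of about $106$. The effect therefore matters most for elastic, cloud-based providers such as those considered in [1].

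## 6 Conclusion

We have studied the risk of double spending when the provider's investment may change. For live, stateless PoW protocols, the ability to follow exponential growth at a bounded block rate rules out finality. With instantaneous propagation, the optimal risk exponent is $\frac12m\ln^2\rho$, and a cap on the weight of a block attains it. This gives sharp limits on the growth that is compatible with finality and with a finite risk-adjusted premium. The critical cases of the two corollaries remain open, as does the optimal exponent under positive network delay.

## Appendix A: Proof of Theorem 2

Put $\zeta=\delta/5$. The constants in $O(\cdot)$ depend only on $\rho,\delta,A,\kappa$, and $m_0$ is taken large in terms of these.

**Step 1: Constants.** Choose $r<\rho$ with $\frac12\ln^2r\le I+\delta/4$, and take $f,\tilde f$ from Lemma 2. Since $\int_0^1\tilde f<\rho\int_0^1f$, there is $\varepsilon\in(0,1)$ with
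$$\varepsilon+\int_\varepsilon^1\tilde f\le\rho\int_\varepsilon^1f.\tag{8}$$
Put
$$I_1=\int_\varepsilon^1k(f)\frac{d\sigma}\sigma,\qquad I_2=\int_\varepsilon^1k(\tilde f)\frac{d\sigma}\sigma,\qquad K=e^\kappa\Big(1+\frac1\varepsilon\int_\varepsilon^1f\Big).$$
By Lemma 2 and $k\ge0$, we have $I_1+I_2\le I+\delta/4$.

**Step 2: The profiles.** The true profile $h$ is on trend from time $0$, except during windows $(s_j,t_j]$, $j\ge1$. Window $j$ opens when $W=e^\kappa K^{j-1}w$.

Let $h_j$ agree with $h$ up to $s_j$ and stay on trend afterwards, and let $W_j$ be its cumulative work. Define $t_j$ by $W_j(t_j)=W(s_j)/\varepsilon$. Then $\sigma_j(t)=W_j(t)/W_j(t_j)$ runs from $\varepsilon$ to $1$ over the window. On the window, set
$$h=f(\sigma_j)\,h_j,\qquad \tilde h_j=\tilde f(\sigma_j)\,h_j .$$
Before the window, set $\tilde h_j=h$.

Since $h_j\,dt=W_j(t_j)\,d\sigma_j$, we obtain $W(t_j)=K^jw$. Thus every window is preceded by on-trend growth by a factor $e^\kappa$. By (8),
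$$\int_0^{t_j}\tilde h_j\le W_j(t_j)\Big(\varepsilon+\int_\varepsilon^1\tilde f\Big)\le\rho\int_{s_j}^{t_j}h .$$

Fix $b\in\{0,1\}$, and let $X$ be the attack-free execution under $h$ with payment $x_b$. By the last inequality and Lemma 1(a), the attacker can simulate, within window $j$, an execution $Y_j$ on all of $[0,t_j]$ with profile $\tilde h_j$ and payment $x_{1-b}$. The executions $X,Y_1,Y_2,\dots$ are independent.

**Step 3: Likelihood ratios.** Let $Q_j^b$ be the attack-free law on $[0,t_j]$ under $h_j$ with payment $x_b$. Let $F_j$ be the density of $Q_j^b$ with respect to the law of $X$ on $[0,t_j]$. Let $\tilde F_j$ be the density of $Q_j^{1-b}$ with respect to the law of $Y_j$. Put $m_j=m(W(s_j))$ and
$$\lambda_j=e^{-(I_1+\delta/8)m_j},\qquad\tilde\lambda_j=e^{-(I_2+\delta/8)m_j},\qquad p_j=\lambda_j\tilde\lambda_j\ge e^{-(I+\delta/2)m_j}.$$
We claim that
$$Q_j^b[\lambda_jF_j>1]\le\zeta,\qquad Q_j^{1-b}[\tilde\lambda_j\tilde F_j>1]\le\zeta.\tag{9}$$

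Fix a finite partition of $[\varepsilon,1]$ into intervals whose endpoints have ratio at most $e$. Take it so fine that the upper Riemann sums for $I_1$ and $I_2$, with respect to $d\sigma/\sigma$, have error at most $\delta/16$.

Assumption 1 applies under $h_j$ to each corresponding piece of the window. By (3) and (4), except with probability $O(m_j^{-1/3})$, every piece $[\sigma,\sigma']$ contains at most $m_j\ln(\sigma'/\sigma)+O(m_j^{2/3})$ blocks. On this event the window contains at most $\nu_j$ blocks, for a deterministic integer $\nu_j=O(m_j)$, and
$$\int_{s_j}^{t_j} k(f(\sigma_j))\,dN\le(I_1+\delta/16)m_j+O(m_j^{2/3}).$$

Now stop the martingale $\int_{s_j}^{\,\cdot}(f(\sigma_j)-1)\,d(N-\Gamma)$ at $t_j$ or at the $(\nu_j+1)$-th block of the window, whichever comes first. Its second moment is at most $\sup(f-1)^2\,(\nu_j+1)=O(m_j)$. Hence its absolute value is at most $m_j^{2/3}$, except with probability $O(m_j^{-1/3})$.

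For large $m_0$, formula (5) now gives the first part of (9). The second part follows in the same way with $\tilde f$.

**Step 4: The attack.** The attacker uses the rounds $j$ with $K^jw\le w'$. It ends after the first round, if any, at which $p_1+\dots+p_j\ge\ln(1/\zeta)$. Thus $\Sigma_j=\sum_{i<j}p_i\le\ln(1/\zeta)$ in every round that it uses.

At time $t_j$, if it has not yet published, it publishes $Y_j$ with probability $\alpha_j\tilde\alpha_j$, where
$$\alpha_j=\min\{1,\lambda_jF_j(X)\},\qquad\tilde\alpha_j=\min\{1,\tilde\lambda_j\tilde F_j(Y_j)\}.$$
Until publication, the public execution is $X$.

Put $q_i=\alpha_i\,\mathbb E\tilde\alpha_i$. Given $X$, the probability of no publication before round $j$ is $\prod_{i<j}(1-q_i)$. Let $\mathcal F_s$ be the history of $X$ up to time $s$. Since $h$ and $h_i$ agree up to $s_i$, we have $\mathbb E[F_i\mid\mathcal F_{s_i}]=1$. Also $\mathbb E\tilde F_i=1$. Hence
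$$q_i\le\tilde\lambda_i\le\tilde\lambda_1,\qquad\mathbb E[q_i\mid\mathcal F_{s_i}]\le p_i .$$

The variable $q_i$ is determined by time $t_i<s_{i+1}$. So $\sum_{i<j}(q_i-\mathbb E[q_i\mid\mathcal F_{s_i}])$ is a sum of martingale differences, with variance at most $\tilde\lambda_1\ln(1/\zeta)$. Note that $\tilde\lambda_1\to0$ as $m_0\to\infty$. By Chebyshev's inequality, $\sum_{i<j}q_i\le\Sigma_j+\zeta/2$ with probability at least $1-\zeta$. In that case
$$\prod_{i<j}(1-q_i)\ge\exp\Big(-\frac{\Sigma_j+\zeta/2}{1-\tilde\lambda_1}\Big)\ge(1-\zeta)e^{-\Sigma_j}.\tag{10}$$

Up to time $t(w)$, the profile $h$ is the pure trend, which does not depend on $w$. By liveness, $x_b\in L_{t(w)}$ with probability at least $1-\zeta$ when $w$ is large. Let $U_j$ be the event that this and (10) both hold. It belongs to $\mathcal F_{s_j}$, on which $Q_j^b$ agrees with the law of $X$. Thus $Q_j^b[U_j]\ge1-2\zeta$.

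**Step 5: Symmetry.** Let $X_0$ and $X_1$ be independent, with laws $Q_j^0$ and $Q_j^1$. Put
$$\pi_j^b=\Pr[x_b\notin L(t_j,X_0\cup X_1)].$$
The ledger is conflict-free, so $\pi_j^0+\pi_j^1\ge1$.

Outside the two exceptional events in (9), $\alpha_j\tilde\alpha_j=p_jF_j\tilde F_j$. We may therefore change the law of $(X,Y_j)$ on $[0,t_j]$ to $Q_j^b\otimes Q_j^{1-b}$. Together with (9) and (10), this gives
$$\Pr[\text{publication in round }j\text{ and a claim}]\ge(1-\zeta)\,e^{-\Sigma_j}\,p_j\,(\pi_j^b-4\zeta).$$
These events are disjoint for different $j$. We sum over $j$ and $b$ and use $p_je^{-\Sigma_j}\ge e^{-\Sigma_j}-e^{-\Sigma_{j+1}}$ to obtain
$$2R(w,w')\ge(1-\zeta)(1-8\zeta)\big(1-e^{-\sum_jp_j}\big).\tag{11}$$

**Step 6: Summation.** If the sum of the $p_j$ reached $\ln(1/\zeta)$, the last factor in (11) is at least $1-\zeta$.

Otherwise, the attacker uses every round with $K^jw\le w'$. The corresponding intervals $[K^{j-1}w,K^{j+1}w]$ cover $[w,w')$. By (3), $m_j\le m(K^{j-1}w)+A\kappa$. For large $m_0$, it follows that
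$$p_j\ge2\ln K\cdot e^{-(I+\delta)m(K^{j-1}w)}\ge S_{I+\delta}(K^{j-1}w,K^{j+1}w).$$
Hence $\sum_jp_j\ge S_{I+\delta}(w,w')$.

In both cases, $2R(w,w')\ge(1-10\zeta)(1-e^{-S_{I+\delta}(w,w')})$. Since $10\zeta=2\delta$, the theorem follows. ∎

## Appendix B: Proof of Theorem 3

We use Ville's inequality: a nonnegative local supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$. Invalid blocks are ignored throughout.

A block of difficulty $D$ whose parent has weight $y$ *covers* the interval of levels $(y,y+D]$. Let $H_t$ be the weight of a heaviest published chain. Each honest block extends such a chain and is published at once. Hence the honest blocks mined by time $t$ cover disjoint subintervals of $(w_0,H_t]$.

Put $K_1=e^{4I+8}$. By Lemma 2 with $r=\rho$, we can fix $\varepsilon\in(0,\rho/2)$ such that
$$\int_{2\varepsilon}^1\ln\big(1+(1/\rho-1)\sigma\big)\frac{d\sigma}\sigma+\int_0^{1+2\varepsilon}\ln\big(1-(1-\rho)\sigma\big)\frac{d\sigma}\sigma\ge I-\frac\delta2.\tag{12}$$
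Fix $u\ge K_1w_0/\varepsilon$, and put $y_0=\varepsilon u/K_1$ and $m_*=m(y_0)$. Since $c$ and $m$ are nondecreasing,
$$c(y)\le\bar c(y):=(y+y_0)/m_*\qquad\text{for all }y\ge w_0.\tag{13}$$
We first bound the probability of a claim in $[u,2u]$.

**Step 1: Clean levels prevent claims.** Call a level $y>y_0$ *clean* at time $t$ if, among the blocks mined by then, it is covered by an honest block and by no block of the attacker, published or not.

If $y$ is clean, every heaviest published chain passes through the unique block that covers it. That block is honest, so the chain ending at it contains either the payment or a conflicting transaction. This block therefore determines whether the payment is in $L_t$.

The set of clean levels changes only when a block is mined, which happens finitely often in bounded time. The set can only grow at an honest block and can only shrink at a block of the attacker. If it is nonempty throughout $[t(u),t(2u)]$, then at each change some level is clean both before and after. In that case there is no claim in $[u,2u]$.

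**Step 2: The public weight is of order $u$.** While $H_t<u/K_1$, honest difficulties are at most $d=2u/(K_1m_*)$, by (13). Let $G_t$ be the total difficulty of the honest blocks. For $D\le d$, we have $1-e^{-D/d}\ge D/(2d)$. Hence
$$\exp\Big(\frac{W(t)-w_0}{2d}-\frac{G_t}d\Big)$$
is a supermartingale when stopped as $H_t$ reaches $u/K_1$. If $H_{t(u)}<u/K_1$, then $G_{t(u)}<u/K_1$. As $w_0\le u/2$, the process is then at least $e^{m_*(K_1/8-1/2)}\ge e^{Im_*}$.

In the other direction, let $V_t$ be $w_0$ plus the total difficulty of all blocks mined. It bounds the weight of every chain. While $V_t\le K_1u$, all difficulties are at most $d'=2K_1u/m_*$. For $D\le d'$, we have $K_1^{D/d'}-1\le K_1D/d'$, and the total power is at most $2h$. Hence
$$K_1^{(V_t-w_0)/d'}\exp\big(-2K_1(W(t)-w_0)/d'\big)$$
is a supermartingale when stopped as $V_t$ exceeds $K_1u$. If this happens by time $t(2u)$, the process is at least $e^{m_*(\ln K_1/4-2)}=e^{Im_*}$.

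Therefore, except with probability $2e^{-Im_*}$, we have $H_t\in[u/K_1,K_1u]$ throughout $[t(u),t(2u)]$.

**Step 3: A supermartingale for each scale.** Fix $v\in[u/K_1,K_1u]$, so that $y_0\le\varepsilon v$. Put $\theta=(1/\rho-1)m_*/v$ and
$$M_t=\prod_{\text{attacker's blocks}}(1+\theta D)\prod_{\text{honest blocks}}(1-\rho\theta D),$$
where the products run over the blocks mined by time $t$. Stop the process when $H_t$ exceeds $(1+\varepsilon)v$.

By (13), every honest factor has $\rho\theta D\le(1-\rho)(1+2\varepsilon)<1$, so $M_t>0$. A template succeeds at rate $1/D$ per unit of work. Whatever difficulties are chosen, the attacker therefore contributes a drift of at most $\theta\rho hM$, and the honest nodes contribute $-\theta\rho hM$. Thus $M$ is a local supermartingale.

Suppose that at some time $H_t\in[v,(1+\varepsilon)v]$ and no level is clean. Every level in $(y_0,v]$ is covered by a block of a heaviest chain. Since none is clean, the attacker's blocks cover all of $(y_0,v]$.

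By (13), a block that covers $y'$ has $D\le\bar c(y')$. Both $\ln(1+\theta D)/D$ and $\ln(1-\rho\theta D)/D$ are decreasing in $D$. The first is positive and the second is negative. We spread the logarithm of each factor uniformly over the interval that its block covers. Since the honest intervals are disjoint, this gives
$$\ln M_t\ge\int_{y_0}^v\frac{\ln(1+\theta\bar c(y))}{\bar c(y)}\,dy+\int_0^{(1+\varepsilon)v}\frac{\ln(1-\rho\theta\bar c(y))}{\bar c(y)}\,dy .$$

Substitute $\sigma=(y+y_0)/v$. Then $\theta\bar c(y)=(1/\rho-1)\sigma$ and $dy/\bar c(y)=m_*\,d\sigma/\sigma$. The first range of integration contains $[2\varepsilon,1]$, and the second is contained in $[0,1+2\varepsilon]$. By (12), $\ln M_t\ge(I-\delta/2)m_*$. Such a time therefore exists with probability at most $e^{-(I-\delta/2)m_*}$.

**Step 4: Summation.** The interval $[u/K_1,K_1u]$ is covered by at most $1+2\ln K_1/\ln(1+\varepsilon)$ intervals $[v,(1+\varepsilon)v]$. By (3), $m(2u)\le m_*+A\ln(2K_1/\varepsilon)$. Steps 1–3 now give, for a constant $C=C(\rho,\delta,A)$,
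$$R(u,2u)\le Ce^{-(I-\delta/2)m(2u)}\le\tfrac12S_{I-\delta}(u,2u).$$
The second inequality holds when $m(u)\ge m_0$ and $m_0$ is large.

Cover $[w,w')$ by the closed intervals $[2^iw,2^{i+1}w]$. A claim in $[w,w']$ implies a claim in one of them. At most one interval extends beyond $w'$. It is not the first, and its bound is at most that of its predecessor. Summing gives $R(w,w')\le S_{I-\delta}(w,w')$.

**Step 5: The block rate.** Let the honest nodes use $D=c(y)$, and consider an attack-free execution. The blocks form a single chain. Its first block arrives almost surely and contains the payment, so the protocol is live.

Take $s,t$ and $m=m(W(s))$ as in Assumption 1. We may assume that $m$ is large, because for bounded $m$ the assumption is trivial once $\kappa$ is large.

The process $H-W$ is a martingale. Stop it when $H$ exceeds $2W(t)$. Its jumps are then at most $2W(t)/m$, so its variance at time $t$ is at most $2W(t)^2/m$. By Doob's inequality, except with probability $2m^{-1/3}$,
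$$|H-W|\le m^{-1/3}W(t)\quad\text{on }[0,t].$$

On this event, $H/W=1+O(m^{-1/3})$ on $[s,t]$. By (3), each block mined there raises $\ln H$ by $\ln(1+1/m(H))\ge1/(m+2A+1)$. Using (4), we conclude that
$$N(s,t]\le(m+2A+1)\Big(\ln\frac{W(t)}{W(s)}+O(m^{-1/3})\Big)\le\frac{t-s}{T_0}+O(m^{2/3}),$$
with constants depending only on $A$. This is Assumption 1. ∎
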